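# A Short Proof of the Intermittent Encryption Theorems for Anti-Eavesdropping Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the theorems of Hu, Chen, Weng, Wang and Yu on intermittent encryption of Kalman innovations. The system is linear, Gaussian, stabilizable and detectable. Encryption occurs either periodically or with a fixed positive probability, independently of the system. The theorems state that the eavesdropper's mean squared error (MSE) converges, possibly periodically, if the system is stable. They also state that it is unbounded if a certain Lyapunov equation has no positive semi-definite solution, or if the system is unstable and whole innovations are encrypted. One short proof is given for all these cases. It rests on a dichotomy: either the steady-state error caused by one encrypted packet never falls below a positive constant, or it decays geometrically and its sum yields a solution of the Lyapunov equation. Divergence then follows by counting packets. The proof does not need the original assumption that the Kalman filter reaches its steady state in finite time.

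**Index Terms:** Remote estimation, eavesdropping, innovations, Lyapunov equation.

## I. Introduction

A sensor that reports to a remote estimator over a wireless link can also be heard by an eavesdropper. Several defenses have been analyzed with Kalman filtering theory [1]. The sensor may withhold packets at random [2], at some cost to the legitimate user. It may encode each packet relative to an acknowledged one [3], so that unstable dynamics amplify a single missed interception. It may also follow a pre-arranged encoding schedule that needs no acknowledgments [4]. Encryption is another option, but it consumes energy and computation. For this reason, the moments of encryption were optimized in [5], and only a linear part of each message was encrypted in [6].

Hu, Chen, Weng, Wang and Yu [7] combined the two savings by applying the scheme of [6] to the innovation at random or periodic moments. Their main result, Theorems 1–4 of [7], gives the eavesdropper's limiting covariance for stable systems and conditions for its unboundedness in unstable ones. The stochastic case is proved there by comparison with a monotone Lyapunov recursion. The periodic case is then reduced to that argument through a considerably longer calculation. The recent work [8] also studies intermittent encryption, but for transformed measurements. There the covariance obeys a Riccati recursion, and the divergence guarantee requires a lower bound on the encryption probability, so the theorems of [7] are not covered. We know of no other proof of them.

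This paper makes two contributions.

- Theorems 1–4 of [7] are proved together, without the finite-time steady-state assumption made in three of them. Only textbook facts about the Kalman filter are quoted. The remaining Theorem 5 of [7], on a single encryption, follows from the same covariance formula.
- When that assumption is retained, the proof gives a lower bound on the MSE that is linear in the number of encryptions made in steady state, however they are spaced.

**Notations:** $\rho(\cdot)$ is the spectral radius, $\mathrm{Tr}(\cdot)$ the trace, and $(\cdot)^H$ the conjugate transpose. Inequalities between symmetric matrices refer to the semi-definite order. Blocks separated by semicolons are stacked vertically. A system is called stable if $\rho(A)<1$ and unstable otherwise.

## II. Preliminary

### A. System Description

The model is that of [7]:

$$x_k=Ax_{k-1}+Bw_{k-1},\qquad z_k=Cx_k+v_k, \tag{1}$$

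with $x_k\in\mathbb R^n$ and $z_k\in\mathbb R^m$. The vectors $x_0\sim\mathcal N(x_{0|0},P_{0|0})$, $w_k\sim\mathcal N(0,Q)$ and $v_k\sim\mathcal N(0,R)$ are mutually independent, with $P_{0|0}\ge0$, $Q>0$ and $R>0$. The pair $(C,A)$ is detectable. The pair $(A,B)$ is stabilizable, that is, $B^Tu\neq0$ for every eigenvector $u$ of $A^T$ whose eigenvalue has modulus at least $1$.

Starting from $x^s_{0|0}=x_{0|0}$ and $P^s_{0|0}=P_{0|0}$, the sensor runs the Kalman filter

$$\varepsilon_k=z_k-CAx^s_{k-1|k-1},\qquad x^s_{k|k}=Ax^s_{k-1|k-1}+K_k\varepsilon_k, \tag{2}$$

$$P^s_{k|k-1}=AP^s_{k-1|k-1}A^T+BQB^T,\qquad P^s_{k|k}=P^s_{k|k-1}-K_k\Sigma_kK_k^T, \tag{3}$$

where $\Sigma_k=CP^s_{k|k-1}C^T+R$ and $K_k=P^s_{k|k-1}C^T\Sigma_k^{-1}$.

### B. Linear Encryption Scheme

Let $[\bar S;S]$ be an invertible $m\times m$ matrix whose block $\bar S$ has $\bar m$ rows, $1\le\bar m\le m$. Encryption conceals $\bar S\varepsilon_k$ and leaves $S\varepsilon_k$ readable. Full encryption, $\bar m=m$, is written as $S=0$. The user holds the key and recovers $\varepsilon_k$. The eavesdropper knows all model parameters but cannot use the ciphertext.

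### C. Intermittent Strategies

Put $\varsigma_k=1$ if packet $k$ is encrypted and $\varsigma_k=0$ if it is not. As is implicit in [7], the schedule $\{\varsigma_k\}$ is independent of $x_0$ and the noises. The eavesdropper observes $\varsigma_k$ and

$$y_k=\begin{cases}\varepsilon_k,&\varsigma_k=0,\\ S\varepsilon_k,&\varsigma_k=1.\end{cases} \tag{4}$$

Let $x_{k|k}$ and $P_{k|k}$ be the conditional mean and covariance of $x_k$ given $\{\varsigma_i,y_i:i\le k\}$. The eavesdropper's MSE is $\mathrm{Tr}(\mathbb E[P_{k|k}])$.

There are two main strategies.

- *Stochastic:* $\Pr(\varsigma_k=1)=\varsigma>0$ for all $k$.
- *Deterministic:* $\varsigma_k=f(k)$, where $f$ is $\{0,1\}$-valued, has period $L$, and is not identically zero. Here $\mathbb E[P_{k|k}]=P_{k|k}$.

Write $p_k=\mathbb E[\varsigma_k]$, and set $L=1$ in the stochastic case. In both cases $p_k$ has period $L$ and $p_1+\dots+p_L>0$. We extend it periodically to all integers.

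*Remark 1:* Theorems 1, 3 and 4 of [7] are stated under the assumption that the filter is exactly stationary after finitely many steps. No such assumption is made in Section III.

## III. Main Results

We quote two standard facts from filtering theory.

**Lemma 1 [1].**

1. The vectors $x_k-x^s_{k|k},\varepsilon_1,\dots,\varepsilon_k$ are independent, Gaussian and centered, with covariances $P^s_{k|k},\Sigma_1,\dots,\Sigma_k$.
2. For every $P_{0|0}\ge0$, the sequence $P^s_{k|k}$ converges to a matrix $P^s_+\ge0$.

It follows that $P^s_{k|k-1}$, $\Sigma_k$ and $K_k$ have limits $P^s_-$, $\Sigma>0$ and $K$. Define

$$\Delta(S)=K\Sigma S^T(S\Sigma S^T)^{-1}S\Sigma K^T,\qquad \Delta(0)=0, \tag{5}$$

and define $\Delta(S,k)$ in the same way from $K_k$ and $\Sigma_k$. Since $K_k\Sigma_k=P^s_{k|k-1}C^T$, these are the matrices so denoted in [7]. Put

$$D_k=\Delta(I,k)-\Delta(S,k),\qquad D=\Delta(I)-\Delta(S),$$

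so that $D_k\to D$. Passing to the limit in (3) gives

$$P^s_+=AP^s_+A^T+BQB^T-\Delta(I). \tag{6}$$

The Lyapunov equation that appears in the theorems is

$$X=AXA^T+BQB^T-\Delta(S). \tag{7}$$

The next lemma says that each encrypted packet adds its own term to the eavesdropper's covariance.

**Lemma 2.** Every $D_k$ is positive semi-definite, and for every realization of the schedule,

$$P_{k|k}=P^s_{k|k}+\sum_{j=0}^{k-1}\varsigma_{k-j}A^jD_{k-j}(A^j)^T. \tag{8}$$

**Proof:** Given in Appendix A. $\square$

In steady state, an encrypted packet of any age therefore adds to the MSE at least

$$c\triangleq\inf_{j\ge0}\mathrm{Tr}\big(A^jD(A^j)^T\big)\ge0. \tag{9}$$

**Lemma 3.** Either $c>0$, or the series

$$\bar P_S\triangleq P^s_++\sum_{j=0}^\infty A^jD(A^j)^T \tag{10}$$

converges to a positive semi-definite solution of (7).

**Proof:** Given in Appendix B. $\square$

*Remark 2:* For periodic schedules, (8) is equation (32) of [7], where it is obtained by induction from the eavesdropper's filter. Appendix A derives it directly by regarding (2) as a system driven by white noise, a viewpoint also used in [3]. The linear algebra behind Lemma 3 is classical and can be read off the Jordan form. A related fact is Lemma 2 of [8]. The new step is to use the termwise bound (9), which makes the positions of the encrypted packets irrelevant.

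### A. Stochastic and Deterministic Intermittent Strategies

**Theorem 1.** Let $1\le\bar m\le m$, and let the system (1) be protected by either strategy of Section II-C.

1. Suppose $\rho(A)<1$. Then, for $\beta=1,\dots,L$,
$$\lim_{i\to\infty}\mathbb E[P_{iL+\beta|iL+\beta}]=P^s_++G_\beta,\qquad G_\beta=\sum_{j=0}^\infty p_{\beta-j}A^jD(A^j)^T\ge0, \tag{11}$$
and $G_\beta$ is the only solution of
$$G=A^LG(A^L)^T+\sum_{i=1}^Lp_{i+\beta}A^{L-i}D(A^{L-i})^T. \tag{12}$$
For the stochastic strategy the limit is $(1-\varsigma)P^s_++\varsigma\bar P_S$. Here $\bar P_S\ge0$ is the only solution of (7), and
$$\bar P_S=\sum_{j=0}^\infty A^j\big(BQB^T-\Delta(S)\big)(A^j)^T. \tag{13}$$
2. If (7) has no positive semi-definite solution, then $\mathrm{Tr}(\mathbb E[P_{k|k}])\to\infty$.
3. If $S=0$ and $\rho(A)\ge1$, then $\mathrm{Tr}(\mathbb E[P_{k|k}])\to\infty$. Hence, for $S=0$, the sequence $\mathbb E[P_{k|k}]$ converges along each residue class modulo $L$ exactly when $\rho(A)<1$, and is unbounded exactly when $\rho(A)\ge1$.

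**Proof:** The expectation of (8) is

$$\mathbb E[P_{k|k}]=P^s_{k|k}+\sum_{j=0}^{k-1}p_{k-j}A^jD_{k-j}(A^j)^T, \tag{14}$$

and all its terms are positive semi-definite.

1) Along $k=iL+\beta$, the $j$th term of the sum tends to $p_{\beta-j}A^jD(A^j)^T$. Its norm is at most $\|A^j\|^2\sup_l\|D_l\|$, which is summable in $j$. Dominated convergence gives (11). Splitting off the first $L$ terms of $G_\beta$ and indexing them by $i=L-j$ gives (12).

For the stochastic strategy, $G_1=\varsigma(\bar P_S-P^s_+)$, and $\bar P_S\ge0$ solves (7) by Lemma 3, because $c=0$. Finally, since $A^j\to0$, iterating (12) or (7) shows that any solution equals the series in (11) or (13), respectively.

2) By Lemma 3, $c>0$. Fix a positive integer $q$. Since $D_k\to D$, for all large $k$ each of the finitely many numbers $\mathrm{Tr}(A^jD_{k-j}(A^j)^T)$, $0\le j<qL$, is at least $c/2$. Keeping only these terms in (14) gives

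$$\mathrm{Tr}(\mathbb E[P_{k|k}])\ge\frac c2\,q\,(p_1+\dots+p_L)$$

for all large $k$. As $q$ is arbitrary, the MSE tends to infinity.

3) Part 2) used only that $c>0$, so it suffices to check this. Choose a unit vector $u\in\mathbb C^n$ with $A^Tu=\lambda u$ and $|\lambda|\ge1$. Then $\mathrm{Tr}(A^jD(A^j)^T)\ge|\lambda|^{2j}u^HDu$, so

$$c\ge u^HDu. \tag{15}$$

For $S=0$ we have $D=\Delta(I)$. By (6) and stabilizability,

$$u^H\Delta(I)u=(|\lambda|^2-1)\,u^HP^s_+u+u^HBQB^Tu>0. \tag{16}$$

Hence $c>0$. $\square$

*Remark 3:* Taking $p_k=\varsigma$ gives Theorems 1 and 2 of [7], and taking $p_k=f(k)$ gives Theorems 3 and 4. Our equation (7) is equation (18) there. Theorem 3 of [7] refers to it as (19), but its proof shows that (18) is meant. The computation (16) is the usual Popov–Belevitch–Hautus argument, which also appears in Appendix D of [7].

### B. Single Intermittent Strategy

For completeness, we also recover Theorem 5 of [7]. The argument follows Appendix I there, except that one test vector replaces the detectability and Schur complement steps.

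**Theorem 2.** Let $S=0$, let only packet $\delta$ be encrypted, and put $M=CP^s_{\delta|\delta-1}$.

1. If $\rho(A)<1$, then $P_{k|k}\to P^s_+$.
2. If $\rho(A)=1$ and all Jordan blocks with eigenvalue on the unit circle have size one, then $P_{k|k}$ is bounded.
3. If $\rho(A)>1$ and there are real matrices $Y>0$ and $Z$ with
$$\begin{bmatrix}Y&YA^T-ZM&Y\\(YA^T-ZM)^T&Y&0\\Y&0&I\end{bmatrix}\ge0, \tag{17}$$
then $\mathrm{Tr}(P_{k|k})\to\infty$.

**Proof:** For $k\ge\delta$, (8) reads

$$P_{k|k}=P^s_{k|k}+A^{k-\delta}M^T\Sigma_\delta^{-1}M(A^{k-\delta})^T.$$

The powers of $A$ tend to zero in case 1 and are bounded in case 2, which settles both cases.

In case 3, take a unit vector $u$ with $A^Tu=\lambda u$ and $|\lambda|>1$. If $Mu=0$, the Hermitian form of (17) at $[-\lambda u;u;0]$ equals $(1-|\lambda|^2)u^HYu<0$, which is impossible. So $Mu\ne0$, and

$$\mathrm{Tr}(P_{k|k})\ge|\lambda|^{2(k-\delta)}(Mu)^H\Sigma_\delta^{-1}Mu\to\infty.\qquad\square$$

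## IV. Discussion

### A. Differences between the two proofs

Equation and lemma numbers in the middle column refer to [7].

| Step | Proof in [7] | Present proof |
|---|---|---|
| Covariance formula | Eavesdropper's filter (Lemma 3), then an induction for each strategy, (19) and (32) | One sum of independent vectors |
| $D_k\ge0$ | A separate matrix inequality (Lemma 4) | $D_k$ is a covariance |
| Stable limits | Two arguments, (20)–(22) and (35)–(38) | One termwise limit |
| Stochastic divergence | An auxiliary recursion with monotonicity and comparison inductions, (23)–(25) | $c>0$, then a count |
| Periodic divergence | Thinning to one encryption per period, recombining $L$ shifted sums, two further recursions and two phase cases, (39)–(50) | The same count |

The main saving is in the last row. In [7], one knows that the series $\sum_jA^jD(A^j)^T$ diverges and must transfer this to a subseries. Lemma 3 shows instead that the traces of its terms are bounded away from zero, and every subseries inherits that property.

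### B. Arbitrary schedules

Under the steady-state assumption of [7], the count needs neither periodicity nor expectations.

**Corollary 1.** Suppose $P^s_{N|N}=P^s_+$ for some $N\ge0$. Then every realization of the schedule satisfies

$$\mathrm{Tr}(P_{k|k})\ge\mathrm{Tr}(P^s_+)+c\sum_{i=N+1}^k\varsigma_i,\qquad k\ge N. \tag{18}$$

If $N=0$ and infinitely many packets are encrypted, then $\mathrm{Tr}(P_{k|k})\to\infty$ if and only if $c>0$.

**Proof:** The filter remains stationary, so $D_i=D$ for $i>N$. Then (18) follows from (8) and (9). If $N=0$ and $c=0$, then (8) and Lemma 3 give $P_{k|k}\le\bar P_S$ for all $k$. $\square$

### C. Choice of the encryption matrix

Lemma 6 of [7] gives a design with $\bar m=1$ for unstable systems, and relies on a theorem of [6] for its effectiveness. The bound (15) justifies that design directly.

**Corollary 2.** Let $u$ be a unit vector with $A^Tu=\lambda u$ and $|\lambda|\ge1$. Then $g=K^Ta$ is nonzero for some $a\in\{\mathrm{Re}(u),\mathrm{Im}(u)\}$. Take $\bar S=g^T$, and let the rows of $S$ be a basis of $g^\perp$, with $S=0$ if $m=1$. Then the MSE tends to infinity under both strategies of Section II-C.

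**Proof:** Given in Appendix C. $\square$

## V. Example

Let

$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad B=C=Q=R=I,\qquad P_{0|0}=P^s_+.$$

Then $P^s_-\ge I$ and $K=P^s_+=P^s_-(P^s_-+I)^{-1}>0$. Let $S$ be the second row of $K$. The matrix $D$ is the covariance of the nondegenerate Gaussian vector $K\varepsilon_k$ given its second component, so $D=\mathrm{diag}(d,0)$ with $d>0$. Since $ADA^T=D$, we have $c=d$ and

$$P_{k|k}=P^s_++(\varsigma_1+\dots+\varsigma_k)D.$$

This example shows three things. First, (18) can hold with equality. Second, every eigenvector $u$ of $A^T$ is a multiple of $[0;1]$ and satisfies $u^HDu=0$, so the eigenvector bound (15) does not always detect that $c>0$. Third,

$$X=P^s_++\begin{bmatrix}t&-d/2\\-d/2&0\end{bmatrix}$$

solves (7) and is positive definite for large $t$. Thus the condition $c>0$, which is all that the divergence proof uses, is strictly weaker than the absence of a positive semi-definite solution.

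## VI. Conclusion

The eavesdropper's covariance is the Kalman covariance plus one positive semi-definite term for each encrypted packet. For stable systems, summing these terms gives the limits found in [7]. If (7) has no positive semi-definite solution, or if an unstable system has whole innovations encrypted, the steady-state terms have traces bounded away from zero. Counting them proves divergence for the stochastic and deterministic strategies at once.

## Appendix

### A. Proof of Lemma 2

The schedule is independent of the system, so we may condition on it and treat it as fixed. Unrolling (2) gives

$$x_k=A^kx_{0|0}+(x_k-x^s_{k|k})+\sum_{i=1}^kA^{k-i}K_i\varepsilon_i.$$

By Lemma 1, the vectors $x_k-x^s_{k|k},\varepsilon_1,\dots,\varepsilon_k$ are independent and centered. By (4), each $y_i$ is a linear function of $\varepsilon_i$ alone. Hence

$$x_k-x_{k|k}=(x_k-x^s_{k|k})+\sum_{i=1}^kA^{k-i}\varsigma_i\eta_i,\qquad \eta_i\triangleq K_i\big(\varepsilon_i-\mathbb E[\varepsilon_i\mid S\varepsilon_i]\big).$$

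Gaussian conditioning gives $\mathbb E[\varepsilon_i\mid S\varepsilon_i]=\Sigma_iS^T(S\Sigma_iS^T)^{-1}S\varepsilon_i$, read as $0$ if $S=0$. Therefore $\mathrm{Cov}(\eta_i)=\Delta(I,i)-\Delta(S,i)=D_i$, and in particular $D_i\ge0$. The summands above are independent of one another. Being Gaussian residuals, they are also jointly independent of $y_1,\dots,y_k$. Adding their covariances and putting $j=k-i$ gives (8). $\square$

### B. Proof of Lemma 3

Suppose $c=0$, and write $D=FF^T$. The trace in (9) is the squared Frobenius norm of $A^jF$. So there are exponents $j_1,j_2,\dots$, not necessarily distinct, with $A^{j_r}F\to0$ as $r\to\infty$. The subspace

$$V=\{v\in\mathbb C^n: A^{j_r}v\to0\}$$

contains the columns of $F$. It is $A$-invariant, because $A$ commutes with its powers.

If $Av=\lambda v$ with $0\ne v\in V$, then $\lambda^{j_r}\to0$, so $|\lambda|<1$. Thus all eigenvalues of $A$ on $V$ lie in the open unit disk. Consequently $A^jF$ decays geometrically, and $G=\sum_{j\ge0}A^jD(A^j)^T\ge0$ converges. Adding $G=AGA^T+D$ to (6) shows that $\bar P_S=P^s_++G\ge0$ solves (7). $\square$

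### C. Proof of Corollary 2

Inequality (16) does not involve $S$, and $\Delta(I)=K\Sigma K^T$. Hence $K^Tu\neq0$, so a suitable $a$ exists. Put $h=g-S^T(S\Sigma S^T)^{-1}S\Sigma g$, with $h=g$ if $S=0$. Since $Sg=0$, we have $g^Th=g^Tg>0$, so $h\ne0$.

Expanding with (5) gives $a^TDa=h^T\Sigma h>0$. As $D$ is real and positive semi-definite, $u^HDu\ge a^TDa$. Thus $c>0$ by (15), and part 2) of the proof of Theorem 1 applies. $\square$

## References

[1] B. D. O. Anderson and J. B. Moore, *Optimal Filtering*. Englewood Cliffs, NJ: Prentice-Hall, 1979, Chs. 3–5.

[2] A. Tsiamis, K. Gatsis, and G. J. Pappas, "State estimation with secrecy against eavesdroppers," arXiv:1612.04942, 2016.

[3] A. Tsiamis, K. Gatsis, and G. J. Pappas, "State-secrecy codes for networked linear systems," arXiv:1709.04530, 2017.

[4] J. M. Kennedy, J. J. Ford, D. E. Quevedo, and F. Dressler, "Innovation-based remote state estimation secrecy with no acknowledgments," arXiv:2212.08234, 2022.

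[5] L. Wang, X. Cao, H. Zhang, C. Sun, and W. X. Zheng, "Transmission scheduling for privacy-optimal encryption against eavesdropping attacks on remote state estimation," *Automatica*, art. 110145, 2022.

[6] J. Shang and T. Chen, "Linear encryption against eavesdropping on remote state estimation," *IEEE Trans. Autom. Control*, vol. 68, pp. 4413–4419, 2023.

[7] Z. Hu, B. Chen, P. Weng, J. Wang, and L. Yu, "Intermittent encryption strategies for anti-eavesdropping estimation," arXiv:2406.10677, 2024.

[8] Z. Hu, J. J. R. Liu, J. Shang, and Z. Shu, "Privacy-aware state estimation: From coarse to precise privacy protection," arXiv:2606.29412, 2026.
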